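\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Riccati Stability: Optimal Frequency Certificates\\ and a Gelfand Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answering a question of Verriest, Humpherys characterized Riccati stability of a pair $(A,B)$ of real $n\times n$ matrices by covariance balances with at most $n^2+1$ frequency--direction pairs. We determine the optimal number. For $B$ of rank $k\ge1$ it is
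\[
\min\left\{\lceil n/2\rceil,\tbinom{k+1}2\right\}+\min\left\{\lfloor n/2\rfloor,\tbinom k2\right\},
\]
which never exceeds $n$. We also remove the frequencies and directions altogether: Riccati stability is equivalent to invertibility of $I-A$ and exponential decay of one explicit sequence of matrices built from $A$ and $B$. This follows from a Gelfand formula, with an error bound, for the optimally block-scaled norm of a matrix. Finally, spectral radii of products of resolvents give the exact stability threshold for all pairs with $A$ Hurwitz and $\rank B=k$ if and only if $n\le2$ or $k=1$. In general they lose a factor of at most $\sqrt k$, and this factor is optimal when $n\ge2k$ or $4$ divides $k$.
\end{abstract}

\section{Introduction}

When the lag in a feedback loop is unknown, one looks for a stability test in which the lag does not appear. For the system
\[
\dot x(t)=Ax(t)+Bx(t-\tau),\qquad A,B\in\R^{n\times n},
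\]
the standard test comes from the functional $x(t)^TPx(t)+\int_{t-\tau}^tx(s)^TQx(s)\,ds$. Its derivative is the quadratic form in $(x(t),x(t-\tau))$ with matrix $\mathcal L_1(P,Q)$, where
\begin{equation}\label{eq:lmi}
\mathcal L_\gamma(P,Q)=\begin{bmatrix}A^TP+PA+Q&PB\\B^TP&-\gamma^2Q\end{bmatrix}.
\end{equation}
The pair $(A,B)$ is \emph{Riccati-stable} if $\mathcal L_1(P,Q)\prec0$ for some real $P,Q\succ0$. Verriest \cite{Verriest} asked for a description of this property from which the unknown matrices have been eliminated.

Humpherys \cite{Humpherys} gave an answer in terms of the resolvent family
\[
G(\omega)=(i\omega I-A)^{-1}B,\qquad G(\infty)=0.
\]
He proved that Riccati stability holds exactly when $A$ is Hurwitz and $\rho_R(A,B)<1$. Here $\rho_R(A,B)$ is the largest $\gamma$ for which some $n^2+1$ frequencies $\omega_j$ and vectors $z_j$, not all zero, satisfy
\[
\sum_jG(\omega_j)z_jz_j^HG(\omega_j)^H\succeq\gamma^2\sum_jz_jz_j^H.
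\]
He left two questions open. The first is whether resolvent families need fewer than $n^2+1$ terms. The second is when $\rho_R$ is given by the spectral radius of a word $G(\omega_1)\cdots G(\omega_m)$.

We strengthen this characterization in two ways. First, when $B$ has rank $k\ge1$, the number $n^2+1$ can be replaced by
\begin{equation}\label{eq:nu}
\nu(n,k)=\min\left\{\Big\lceil\frac n2\Big\rceil,\binom{k+1}2\right\}+\min\left\{\Big\lfloor\frac n2\Big\rfloor,\binom k2\right\},
\end{equation}
and for every $n$ and $k$ no smaller number works for all pairs. Note that $\nu(n,k)\le\min\{n,k^2\}$ and $\nu(n,n)=n$. Second, since even an optimal balance contains unknown vectors, we give a criterion with no unknown matrices, vectors or frequencies. It is an asymptotic criterion, in the same sense as Gelfand's formula for the spectral radius. Its starting point is the matrix
\begin{equation}\label{eq:M}
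M_{A,B}=\begin{bmatrix}2\Psi-I&2\Psi B\\ \Psi&\Psi B\end{bmatrix},\qquad\Psi=(I-A)^{-1},
\end{equation}
which arises from the usual bilinear transformation. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $r(\cdot)$ is the spectral radius, and $X^H$ is the conjugate transpose.

\begin{lemma}\label{lem:cayley}
A real pair $(A,B)$ is Riccati-stable if and only if $I-A$ is invertible and $\|DM_{A,B}D^{-1}\|<1$ for some $D=\diag(D_1,D_2)$ with $D_1,D_2\in GL_n(\CC)$.
\end{lemma}

\begin{proof}
Riccati stability makes $A$ Hurwitz, so we may assume that $I-A$ is invertible. Write $M=M_{A,B}$ and $v=Ax+Bu$. The map $(x,u)\mapsto(x-v,u)$ is invertible, and $M$ sends $(x-v,u)$ to $(x+v,x)$. For $H=\diag(P/2,Q)$, the form $M^THM-H$ therefore takes the value $2x^TPv+x^TQx-u^TQu$ at $(x-v,u)$, so it is congruent to $\mathcal L_1(P,Q)$. Given $P,Q$, take $D=H^{1/2}$. Given $D$, take $H=\re(D^HD)$ and use that $M$ is real.
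\end{proof}

Section~2 treats general matrices and proves the Gelfand formula. Section~3 contains the main characterization and the optimality of \eqref{eq:nu}. Section~4 takes up the question about words, and Section~5 gives a pair of the smallest possible dimension for which words fail. Section~6 compares the results with earlier formulas and lists what remains open.

\section{Truncated radii and projected powers}

We begin by recording the number of terms in the balances of \cite{Humpherys}. In this section $\Sigma\subset\CC^{s\times s}$ is nonempty and compact.

\begin{definition}
A \emph{balance} of size $m$ and level $\gamma\ge0$ consists of $X_1,\dots,X_m\in\Sigma$ and $z_1,\dots,z_m\in\CC^s$, not all zero, with
\[
\sum_{j=1}^mX_jz_jz_j^HX_j^H\succeq\gamma^2\sum_{j=1}^mz_jz_j^H.
\]
It is \emph{exact} if equality holds. The largest level of a balance of size $m$ is denoted by $\rho_m(\Sigma)$.
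\end{definition}

The largest level exists by compactness, and it is nondecreasing in $m$. As in \cite{Humpherys}, taking the trace against $H\succ0$ gives
\begin{equation}\label{eq:weak}
\rho_m(\Sigma)\le\max_{X\in\Sigma}\|H^{1/2}XH^{-1/2}\|.
\end{equation}
We repeatedly use Douglas's lemma \cite{Douglas}: $YY^H\succeq ZZ^H$ if and only if $Z=YW$ with $\|W\|\le1$. The contraction $W$ can be taken real when $Y$ and $Z$ are real.

\begin{lemma}\label{lem:spectral}
For every $m\ge1$,
\[
\rho_m(\Sigma)=\max\bigl\{r\bigl((W\otimes I)\diag(X_1,\dots,X_m)\bigr):X_j\in\Sigma,\ W\in\CC^{m\times m},\ \|W\|\le1\bigr\}.
\]
In particular, $r(X_1\cdots X_m)^{1/m}\le\rho_m(\Sigma)$ for all $X_j\in\Sigma$.
\end{lemma}

\begin{proof}
Let $Z$ and $Y$ have columns $z_j$ and $X_jz_j$. The balance inequality holds exactly when $\gamma Z=YW^T$ for a contraction $W$. This says that the stacked columns of $Z$ form an eigenvector of $(W\otimes I)\diag(X_j)$ with eigenvalue $\gamma$. Any eigenvalue can be made nonnegative by multiplying $W$ by a unimodular scalar. For the last assertion, take $W$ to be a cyclic permutation.
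\end{proof}

To remove the unknown $W$ we pass to tensor powers. Fix a partition of the coordinates of $\CC^s$ into blocks, and let $E_a$ be the coordinate projection onto block $a$. For a permutation $\sigma$, let $\pi_\sigma$ be the corresponding permutation of tensor factors.

\begin{definition}\label{def:Pi}
Let $\mathcal W_N$ be the span of all matrices $\pi_\sigma(E_{a_1}\otimes\dots\otimes E_{a_N})$ acting on $(\CC^s)^{\otimes N}$. The orthogonal projection onto $\mathcal W_N$, for the inner product $\tr(X^HY)$, is denoted by $\Pi_N$.
\end{definition}

The spanning matrices have entries $0$ and $1$, so $\Pi_N$ is a fixed linear map with rational coefficients. The space $\mathcal W_N$ is a unital algebra closed under adjoints. By the double commutant theorem, $\Pi_N(Y)$ is the average of $VYV^H$ over the unitary matrices $V$ commuting with $\mathcal W_N$, and so $\|\Pi_N(Y)\|\le\|Y\|$.

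If $D$ is invertible and block diagonal, then $D^{\otimes N}$ commutes with $\mathcal W_N$. Conjugating $Y$ by $D^{\otimes N}$ thus changes none of the numbers $\tr(wY)$ with $w\in\mathcal W_N$, and hence does not change $\Pi_N(Y)$. It follows that
\begin{equation}\label{eq:Piupper}
\|\Pi_N(X_1\otimes\dots\otimes X_N)\|\le\prod_{j=1}^N\|DX_jD^{-1}\|.
\end{equation}
A lower bound comes from the fact that the symmetric tensors form a space whose dimension is polynomial in $N$.

\begin{lemma}\label{lem:sym}
Let $X_1,\dots,X_m\in\CC^{s\times s}$, let the $W_a\in\CC^{m\times m}$ be contractions, and put $d=ms$,
\[
T=\Bigl(\sum_aW_a\otimes E_a\Bigr)\diag(X_1,\dots,X_m),\qquad
c_l=\max_{j_1,\dots,j_l}\|\Pi_l(X_{j_1}\otimes\dots\otimes X_{j_l})\|.
\]
For every $N\ge1$ there is an $l$ with $N\le l<N+d$ and $r(T)^l\le(2l+2)^{d-1}c_l$.
\end{lemma}

\begin{proof}
Write $T=\Delta X$ for the displayed factorization, so that $\|\Delta\|\le1$. Let $K$ be the orthogonal projection of $(\CC^m\otimes\CC^s)^{\otimes l}$ onto the symmetric tensors, and set
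\[
h_l=\tr(KT^{\otimes l})=\tr(K\Delta^{\otimes l}X^{\otimes l}).
\]
Regroup the space as $(\CC^m)^{\otimes l}\otimes(\CC^s)^{\otimes l}$. Then $K=\frac1{l!}\sum_\sigma\pi_\sigma\otimes\pi_\sigma$, so $K\Delta^{\otimes l}$ is an $m^l\times m^l$ block matrix with blocks in $\mathcal W_l$. The matrix $X^{\otimes l}$ is block diagonal with blocks $X_{j_1}\otimes\dots\otimes X_{j_l}$. Replacing each of these by its image under $\Pi_l$ leaves the trace unchanged. Therefore
\begin{equation}\label{eq:hl}
|h_l|\le(\rank K)\,c_l=\binom{l+d-1}{d-1}c_l\le(l+1)^{d-1}c_l.
\end{equation}

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $T$, with $|\lambda_1|=r(T)$. The number $h_l$ is their complete homogeneous symmetric polynomial of degree $l$, so
\[
\frac1{1-\lambda_1z}=\prod_{j=2}^d(1-\lambda_jz)\sum_{l\ge0}h_lz^l.
\]
Comparing the coefficients of $z^{N+d-1}$ gives
\[
r(T)^{N+d-1}\le\sum_{j=0}^{d-1}\binom{d-1}jr(T)^j|h_{N+d-1-j}|.
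\]
Hence $r(T)^l\le2^{d-1}|h_l|$ for some $l$ in the stated range, and \eqref{eq:hl} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:gelfand}
For $M\in\CC^{s\times s}$ put
\[
\kappa(M)=\inf_D\|DMD^{-1}\|,\qquad
\kappa_N(M)=\max_{N\le l<N+s^2}\|\Pi_l(M^{\otimes l})\|^{1/l},
\]
where $D$ ranges over the invertible block diagonal matrices. For every $N\ge1$,
\begin{equation}\label{eq:rate}
\kappa_N(M)\le\kappa(M)\le(2N+2)^{s^2/N}\kappa_N(M).
\end{equation}
Consequently
\[
\kappa(M)=\sup_{N\ge1}\|\Pi_N(M^{\otimes N})\|^{1/N}=\limsup_{N\to\infty}\|\Pi_N(M^{\otimes N})\|^{1/N}.
\]
\end{theorem}

\begin{proof}
The left inequality in \eqref{eq:rate} follows from \eqref{eq:Piupper}. Write $\kappa=\kappa(M)$. The matrices $\kappa^2H-M^HHM$, with $H\succ0$ block diagonal, form a convex cone containing no positive definite matrix. Separation gives a nonzero $Z\in\CC^{s\times s}$ with
\[
\tr\bigl[H(MZZ^HM^H-\kappa^2ZZ^H)\bigr]\ge0
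\]
for all such $H$. Thus $E_aMZZ^HM^HE_a\succeq\kappa^2E_aZZ^HE_a$ for every $a$, and so $\kappa E_aZ=E_aMZW_a^T$ with $\|W_a\|\le1$. Summing over $a$ shows that $\kappa$ is an eigenvalue of $(\sum_aW_a\otimes E_a)(I\otimes M)$. Apply Lemma~\ref{lem:sym} with $m=s$ and all $X_j=M$, and use that $(2l+2)^{1/l}$ decreases to $1$.
\end{proof}

The step that exhibits $\kappa$ as an eigenvalue is a form of the lifting theorem for the structured singular value \cite{BFKT,BGtH}. The model for the statement is a theorem of Franks and Walter \cite{FW}, who express the minimal Euclidean length in an orbit closure through the invariant part of tensor powers. Theorem~\ref{thm:gelfand} is a counterpart for the spectral norm, which is the norm that governs stability.

\section{Main characterization and optimal support}

Let $A$ be Hurwitz, and write $\rho_m(A,B)$ for $\rho_m$ of the compact family $\{G(\omega):\omega\in\R\cup\{\infty\}\}$. By Lemma~\ref{lem:spectral}, this number is continuous in $(A,B)$.

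For $\gamma>0$, the pair $(A,B/\gamma)$ is Riccati-stable exactly when $\mathcal L_\gamma(P,Q)\prec0$ for some real symmetric $P,Q$. Their positivity is then forced by the diagonal blocks. The set of such $\gamma$ is nonempty, open and closed upward, so it is a half-line $(\rho_R(A,B),\infty)$. We take this as the definition of $\rho_R$. The next theorem shows in particular that it agrees with the definition in \cite{Humpherys}.

\begin{theorem}\label{thm:main}
Let $A,B\in\R^{n\times n}$ and $\rank B\le k$, where $1\le k\le n$. Let $\Pi_N$ refer to two blocks of size $n$. The following are equivalent.
\begin{enumerate}
\item[(i)] The pair $(A,B)$ is Riccati-stable.
\item[(ii)] $A$ is Hurwitz and $\rho_{\nu(n,k)}(A,B)<1$.
\item[(iii)] $I-A$ is invertible and $\displaystyle\limsup_{N\to\infty}\|\Pi_N(M_{A,B}^{\otimes N})\|^{1/N}<1$.
\end{enumerate}
Moreover, if $A$ is Hurwitz, then $\rho_m(A,B)=\rho_R(A,B)$ for all $m\ge\nu(n,k)$.
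\end{theorem}

The proof starts from a real matrix equation that holds at the threshold. Semidefinite duality is the usual tool here, and it was applied to diagonal Riccati stability in \cite{AM}. The extraction of a skew-symmetric matrix from a dual solution comes from Rantzer's proof of the Kalman--Yakubovich--Popov lemma \cite{Rantzer}; see also \cite{YG}.

\begin{proposition}\label{prop:real}
Let $A$ be Hurwitz and $\gamma=\rho_R(A,B)$. For all $m$,
\begin{equation}\label{eq:chain}
\rho_m(A,B)\le\inf_{Q\succ0}\sup_\omega\|Q^{1/2}G(\omega)Q^{-1/2}\|\le\gamma.
\end{equation}
If $\gamma>0$, there are $m\le n$, a skew-symmetric $S\in\R^{m\times m}$, an orthogonal $W\in\R^{m\times m}$ and a nonzero $X\in\R^{n\times m}$ with
\begin{equation}\label{eq:real}
\gamma(XS-AX)=BXW.
\end{equation}
For any orthonormal eigenbasis $Sv_j=i\omega_jv_j$, the vectors $z_j=XWv_j$ satisfy $G(\omega_j)z_j=\gamma Xv_j$ and form an exact balance of level $\gamma$.
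\end{proposition}

\begin{proof}
If $x=G(\omega)z$, then $Ax+Bz=i\omega x$, so
\begin{equation}\label{eq:form}
\begin{bmatrix}x\\z\end{bmatrix}^H\mathcal L_\beta(P,Q)\begin{bmatrix}x\\z\end{bmatrix}=x^HQx-\beta^2z^HQz.
\end{equation}
Applying this for all $\beta>\gamma$, together with \eqref{eq:weak}, gives \eqref{eq:chain}.

Let $\gamma>0$. The matrices $\mathcal L_\gamma(P,Q)$, with $P,Q$ real symmetric, form a subspace that misses the negative definite cone. This subspace is therefore orthogonal to a nonzero real positive semidefinite matrix, which we factor as $\left[\begin{smallmatrix}X_0\\Z_0\end{smallmatrix}\right]\left[\begin{smallmatrix}X_0\\Z_0\end{smallmatrix}\right]^T$. Orthogonality means
\[
X_0X_0^T=\gamma^2Z_0Z_0^T,\qquad(AX_0+BZ_0)X_0^T+X_0(AX_0+BZ_0)^T=0.
\]
In particular $X_0\ne0$. After an orthogonal change of columns, $X_0=[X_1\ 0]$ and $Z_0=[Z_1\ Z_2]$, where $X_1$ has $m\le n$ independent columns. The matrix $E=AX_1+BZ_1$ satisfies $EX_1^T+X_1E^T=0$. Multiplying by a right inverse of $X_1^T$ gives $E=X_1S$ for a real $S$, and substituting back gives $S+S^T=0$. Also $X_1X_1^T\succeq\gamma^2Z_1Z_1^T$, so $\gamma Z_1=X_1W_0$ for a real contraction $W_0$. Thus $(X_1,S,W_0)$ solves \eqref{eq:real}, and it remains to make $W_0$ orthogonal.

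For $W\in\CC^{m\times m}$ and $X\in\CC^{n\times m}$, let $\mathcal T_WX$ be the solution $Y$ of $YS-AY=BXW$. It exists and is unique because $A$ and $S$ have disjoint spectra. Suppose that $\|W\|\le1$ and $\mathcal T_WX=\lambda X\ne0$. Then $z_j=XWv_j$ satisfies $G(\omega_j)z_j=\lambda Xv_j$, so the $z_j$ are not all zero, and
\begin{equation}\label{eq:tobalance}
\sum_jG(\omega_j)z_jz_j^HG(\omega_j)^H=|\lambda|^2XX^H\succeq|\lambda|^2XWW^HX^H=|\lambda|^2\sum_jz_jz_j^H.
\end{equation}
By \eqref{eq:chain}, $r(\mathcal T_W)\le\gamma$ for every contraction $W$.

Take a real singular value decomposition of $W_0$. If a singular value $\sigma$ is less than $1$, replace it by a complex variable $\zeta$ to obtain $W(\zeta)$. For $t>\gamma$, the polynomial $f_t(\zeta)=\det(tI-\mathcal T_{W(\zeta)})$ has no zero in the unit disc, whereas $f_\gamma(\sigma)=0$. Hurwitz's theorem on limits of zero-free functions gives $f_\gamma\equiv0$. We may therefore replace $\sigma$ by $1$ and keep the eigenvalue $\gamma$. Repeating this step yields a real orthogonal $W$. The real operator $\mathcal T_W$ has a real eigenvector $X$ for $\gamma$, and \eqref{eq:tobalance} is now an equality.
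\end{proof}

To bring in the rank, factor $B=LC$ with $L\in\R^{n\times k}$ and $C\in\R^{k\times n}$, and put
\begin{equation}\label{eq:F}
F(\omega)=C(i\omega I-A)^{-1}L,\qquad F(\infty)=0.
\end{equation}
The matrices in Lemma~\ref{lem:spectral} for $G$ and for $F$ differ only in whether the factor $I\otimes C$ stands on the right or on the left. They have the same nonzero eigenvalues, so the two families have the same radii $\rho_m$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:cayley} and Theorem~\ref{thm:gelfand} show that (i) and (iii) are equivalent. For the remaining claims, let $A$ be Hurwitz and $\gamma=\rho_R(A,B)$. By \eqref{eq:chain}, it suffices to assume $\gamma>0$ and to find a balance for $F$ of level $\gamma$ and size at most $\nu(n,k)$.

In Proposition~\ref{prop:real}, choose the $v_j$ to consist of $\lfloor m/2\rfloor$ conjugate pairs, together with one real vector if $m$ is odd. Put $u_j=Cz_j$ and
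\[
D_j=F(\omega_j)u_ju_j^HF(\omega_j)^H-\gamma^2u_ju_j^H.
\]
Since $CG=FC$, we have $\sum_jD_j=0$. The $u_j$ are not all zero, because the $G(\omega_j)z_j$ are not. Replacing $(\omega_j,u_j)$ by $(-\omega_j,\bar u_j)$ replaces $D_j$ by $\overline{D_j}$. Discard the indices with $u_j=0$ and keep one index from each conjugate pair. At most $\lceil n/2\rceil$ indices remain, at most $\lfloor n/2\rfloor$ of them have $\im D_j\ne0$, and $\sum_ja_j\re D_j=0$ has a nonzero solution $a\ge0$.

Choose such a solution with minimal support, say $\{1,\dots,p\}$. Every linear relation among $\re D_1,\dots,\re D_p$ is a multiple of $a$, since any other could be used to shrink the support. So these matrices span a space of dimension $p-1$. Suppose that this space contains $I$. Adding a large multiple of $a$ to the coefficients gives $b_j>0$ with
\[
\sum_j\tfrac12b_j(D_j+\overline{D_j})=I.
\]
This yields a balance of level greater than $\gamma$, contrary to \eqref{eq:chain}. The span is thus a proper subspace of the real symmetric matrices, and $p\le\min\{\lceil n/2\rceil,\binom{k+1}2\}$.

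Next let $\theta$ be a vertex of the nonempty polytope $\{\theta\in[-1,1]^p:\sum_j\theta_ja_j\im D_j=0\}$. The skew-symmetric matrices $\im D_j$ with $|\theta_j|<1$ are linearly independent, so their number $q$ is at most $\min\{\lfloor n/2\rfloor,\binom k2\}$. Finally,
\[
\sum_{j=1}^pa_j\Bigl(\frac{1+\theta_j}2D_j+\frac{1-\theta_j}2\overline{D_j}\Bigr)=0
\]
has exactly $p+q\le\nu(n,k)$ nonzero coefficients. Absorbing their square roots into the vectors gives the required balance.
\end{proof}

Both failure and success can now be certified by finite data that do not involve $P$ or $Q$.

\begin{corollary}
Let $A,B$ be as in Theorem~\ref{thm:main}, with $A$ Hurwitz. The pair fails to be Riccati-stable if and only if $G$ has a balance of level $1$ and size at most $\nu(n,k)$ at finite frequencies. It is Riccati-stable if and only if $\kappa_N(M_{A,B})<(2N+2)^{-4n^2/N}$ for some $N$.
\end{corollary}

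\begin{proof}
Terms at $\omega=\infty$ can be deleted from a balance of positive level, so the first statement follows from (ii). The second follows from Lemma~\ref{lem:cayley} and \eqref{eq:rate}, since $(2N+2)^{-4n^2/N}\to1$.
\end{proof}

\begin{remark}
The inner product of $M_{A,B}^{\otimes N}$ with a spanning matrix of $\mathcal W_N$ factors over the cycles of $\sigma$ into traces of products of blocks of $M_{A,B}$. Hence the entries of $\Pi_N(M_{A,B}^{\otimes N})$ are fixed rational polynomials in traces of words in $(I-A)^{-1}$ and $B$. In particular, each term in (iii) depends only on the similarity class of $(A,B)$. For $B=0$, the limit superior is $r((I+A)(I-A)^{-1})$, and (iii) becomes Lyapunov's theorem.
\end{remark}

We turn to the optimality of (ii). Since $\nu(n,1)=1$, only ranks $k\ge2$ need attention.

\begin{theorem}\label{thm:sharp}
For all $2\le k\le n$ there are $A,B\in\R^{n\times n}$ with $A$ Hurwitz, $\rank B=k$, and
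\[
\rho_{\nu(n,k)-1}(A,B)<1<\rho_R(A,B).
\]
If $n$ is even, then $\rho_{n-1}(A,B)/\rho_R(A,B)$ can be arbitrarily small with $A$ Hurwitz and $B$ invertible.
\end{theorem}

The examples are systems whose gain peaks only at prescribed frequencies and in prescribed directions. The construction is a case of boundary Nevanlinna--Pick interpolation \cite{BGR}, and we verify the properties we need directly.

\begin{lemma}\label{lem:peak}
Let $(\omega_j,u_j,y_j)$, $1\le j\le m$, be triples with distinct $\omega_j\in\R$ and unit vectors $u_j,y_j\in\CC^k$. Assume that the set of triples is invariant under the conjugation $(\omega,u,y)\mapsto(-\omega,\bar u,\bar y)$, and let $n\ge m$. For all large $t$ there are real $A,L,C$, with $A\in\R^{n\times n}$ Hurwitz, whose function $F=F_t$ in \eqref{eq:F} has the following properties.
\begin{enumerate}
\item[(a)] $F(\omega_j)u_j=y_j$ and $\|F(\omega)u\|\le\|u\|$. For $u\ne0$, equality holds only if $\omega=\omega_j$ and $u\in\CC u_j$ for some $j$.
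\item[(b)] As $t\to\infty$, the distance from $F_t(\omega)$ to $\Sigma_\infty=\{cy_ju_j^H:|c|\le1,\ 1\le j\le m\}$ tends to zero uniformly in $\omega$.
\item[(c)] If
\begin{equation}\label{eq:relation}
\sum_ja_j(y_jy_j^H-u_ju_j^H)=0
\end{equation}
has a nonzero solution $a\ge0$, then $\rho_R(A,LC)=1$. If every such solution has more than $\mu$ nonzero entries, then $\rho_\mu(A,LC)<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $n=m$, since $A$ can be padded with $-I$ and $L,C$ with zeros. Let $S=\diag(i\omega_j)$, and let $U$ and $C$ have columns $u_j$ and $y_j$. Define a Hermitian matrix $P$ by
\[
P_{jj}=t,\qquad P_{jl}=\frac{u_j^Hu_l-y_j^Hy_l}{i(\omega_l-\omega_j)}\quad(j\ne l).
\]
It is positive definite for large $t$. It satisfies the first of the identities
\begin{equation}\label{eq:pick}
S^HP+PS=U^HU-C^HC,\qquad PL=U^H,\qquad A=S-LU,
\end{equation}
and we use the other two to define $L$ and $A$. Then $A^HP+PA=-U^HU-C^HC$. If $Ax=\lambda x$ with $x\ne0$ and $\re\lambda\ge0$, this forces $Ux=0$. So $x$ is an eigenvector of $S$, hence a multiple of some $e_j$, which contradicts $u_j\ne0$. Thus $A$ is Hurwitz.

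To make the matrices real, let $\Gamma$ be the permutation matrix of the conjugation $j\mapsto j'$. The construction gives $\bar A=\Gamma A\Gamma$, $\bar L=\Gamma L$ and $\bar C=C\Gamma$. Let $V$ be the unitary matrix with columns $(e_j+e_{j'})/\sqrt2$ and $i(e_j-e_{j'})/\sqrt2$ for $j<j'$, and $e_j$ for $j=j'$. Then $\bar V=\Gamma V$, so $V^HAV$, $V^HL$ and $CV$ are real. They define the same $F$, and we continue to compute in the original basis.

(a) Put $x=(i\omega I-A)^{-1}Lu$ and $w=u-Ux$, so that $(i\omega I-S)x=Lw$. Multiplying by $2x^HP$ and taking real parts gives $\|Cx\|^2-\|Ux\|^2=2\re(x^HU^Hw)$. Hence
\begin{equation}\label{eq:defect}
\|u\|^2-\|F(\omega)u\|^2=\|w\|^2.
\end{equation}
If $w=0$, then $Sx=i\omega x$ and $u=Ux$, which gives the stated condition for equality. Conversely, $(i\omega_jI-A)e_j=Lu_j$, so $F(\omega_j)u_j=y_j$.

(b) With $K_t=tP^{-1}\to I$, we have
\[
F_t(\omega)=C\bigl(t(i\omega I-S)+K_tU^HU\bigr)^{-1}K_tU^H.
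\]
Any sequence of pairs $(t,\omega)$ with $t\to\infty$ has a subsequence of one of two kinds. In the first, $t|\omega-\omega_j|\to\infty$ for all $j$, and the inverse tends to $0$. In the second, $t(\omega-\omega_j)\to\eta\in\R$ for one $j$ and the other terms diverge. A Schur complement then shows that the inverse tends to $e_je_j^T/(1+i\eta)$. In both cases $F_t(\omega)$ tends to a point of $\Sigma_\infty$.

(c) By (a) and \eqref{eq:weak}, all levels are at most $1$. A nonzero solution $a\ge0$ of \eqref{eq:relation} gives a balance of level $1$, so $\rho_R=1$ by Theorem~\ref{thm:main}. Conversely, taking traces in a balance of level $1$ shows that every term preserves the norm of its vector and that the balance is exact. By (a), a balance of level $1$ and size $\mu$ therefore gives a nonzero solution $a\ge0$ with at most $\mu$ nonzero entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
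Let $p$ and $q$ be the first and second minima in \eqref{eq:nu}, so that $1\le q\le p$. We use the triples $(j,v_j,v_{j+1})$, $1\le j\le\ell$, and their conjugates, where the $v_j\in\CC^k$ are unit vectors subject to the following rules.
\begin{itemize}
\item If $2p\le n$, take $\ell=p$ and $v_{p+1}=\bar v_1$.
\item If $2p=n+1$, take $\ell=p-1$, $v_1=(f+ig)/\sqrt2$ and $v_p=g$, where $f,g$ are real unit vectors. Add the triple $(0,g,f)$.
\end{itemize}
In both cases there are at most $n$ triples, and $q\le\ell$.

Write $v_jv_j^H=R_j+iJ_j$ with $R_j,J_j$ real. Give the triple at frequency $\pm j$ the weight $(\alpha_j\pm\theta_j)/2$, where $|\theta_j|\le\alpha_j$. In the second case give the triple at frequency $0$ the weight $\alpha_p/2$, and note that $ff^T-gg^T=2(R_1-R_p)$ and $J_p=0$. The real and imaginary parts of \eqref{eq:relation} become
\begin{equation}\label{eq:split}
\sum_{j=1}^p\alpha_j(R_{j+1}-R_j)=0,\qquad\sum_{j=1}^\ell(\Lambda\theta)_jJ_j=0.
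\end{equation}
Here $R_{p+1}=R_1$ and $(\Lambda\theta)_j=\theta_{j-1}-\theta_j$, with $\theta_0=-\theta_\ell$ in the first case and $\theta_0=0$ in the second. In either case $\Lambda$ is an invertible map of $\R^\ell$.

We claim that the vectors can be chosen so that
\begin{enumerate}
\item[(1)] $R_1,\dots,R_p$ are linearly independent, and
\item[(2)] for every face $\mathcal F$ of $[-1,1]^\ell$ of dimension less than $q$, the map $\phi\mapsto\sum_j\phi_jJ_j$ is injective on $\Lambda(\operatorname{span}\mathcal F)$.
\end{enumerate}
The free vectors range over a product of spheres, which is a connected real analytic manifold because $k\ge2$. Each of these finitely many conditions says that an analytic Gram determinant is nonzero. It is therefore enough to satisfy them one at a time.

For (1), since $p\le\binom{k+1}2$, there are real unit vectors $f_1,\dots,f_p$ with the $f_jf_j^T$ independent. Take $v_j=f_j$, except that in the second case $v_1$ is formed from $f=f_1$ and $g=f_p$. For (2), the subspace in question has dimension $d\le q\le\binom k2$, and it projects injectively onto some $d$ coordinates. For these indices $j$ take $v_j=(e_a+ie_b)/\sqrt2$ with distinct pairs $a<b$, which makes the corresponding $J_j$ independent. For the other $j\le\ell$ take $v_j=(e_1+ie_1)/\sqrt2$, which makes $J_j=0$. This proves the claim.

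The system \eqref{eq:split} has the solution $\alpha_j=1$, $\theta=0$. In any nonzero solution, (1) forces the $\alpha_j$ to be equal, and we normalize them to $1$. The number of nonzero weights is then $p+\#\{j:|\theta_j|<1\}$. If this is less than $p+q$, then $\theta$ lies in a face of dimension less than $q$, and $\theta\ne0$ because $q\le\ell$. This contradicts (2). Lemma~\ref{lem:peak}(c) now gives $\rho_{p+q-1}<\rho_R$ for the pair $(A,LC)$. Both $\rho_{p+q-1}$ and $\rho_R=\rho_n$ are continuous, so we may perturb $L$ and $C$ to have rank $k$. Rescaling $B=LC$ proves the first statement.

For the second, let $k=n=2p$ and use the first case with $v_j=(e_{2j-1}+ie_{2j})/\sqrt2$. The triples permute the orthonormal basis $v_1,\dots,v_p,\bar v_1,\dots,\bar v_p$ in a single cycle. Hence $B=LC$ is invertible and $\rho_R=1$ for all large $t$. Any $n-1$ members of $\Sigma_\infty$ omit an edge of the cycle, so they are simultaneously strictly triangular. The matrices that they produce in Lemma~\ref{lem:spectral} are nilpotent. By Lemma~\ref{lem:peak}(b) and continuity of the spectral radius, $\rho_{n-1}\to0$ as $t\to\infty$.
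\end{proof}

\section{Finite words}

For Hurwitz $A$, the best lower bound for $\rho_R$ that words provide is
\[
\hat\rho(A,B)=\sup_{m\ge1}\ \sup_{\omega_1,\dots,\omega_m}r\bigl(G(\omega_1)\cdots G(\omega_m)\bigr)^{1/m}.
\]
The family $F$ in \eqref{eq:F} gives the same number. For either family and every $N$, the largest norm of a word of length $N$ is at least $\hat\rho^{\,N}$.

By the Berger--Wang theorem \cite{BW}, $\hat\rho$ is the joint spectral radius of the family. We also use the theorem of Ando and Shih \cite{AS}: if a bounded set of complex $k\times k$ matrices has joint spectral radius less than $k^{-1/2}$, then one similarity turns all its members into contractions. It supplies the inequality in (a) below. What has to be proved there is that resolvent families of small order already exhaust it.

\begin{theorem}\label{thm:words}
Let $A,B\in\R^{n\times n}$, with $A$ Hurwitz and $\rank B=k\ge1$.
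\begin{enumerate}
\item[(a)] We have $\hat\rho\le\rho_R\le\sqrt k\,\hat\rho$. If $n\ge2k$ or $4$ divides $k$, no smaller constant than $\sqrt k$ works for all pairs with the given $n$ and $k$.
\item[(b)] If $n=2$, then
\[
\rho_R(A,B)=\sup_{\omega\in\R}\max\Bigl\{r(G(\omega)),\ r\bigl(G(-\omega)G(\omega)\bigr)^{1/2}\Bigr\}.
\]
\item[(c)] If $B$ is invertible, then $\hat\rho=\rho_R$ if and only if $r(G(\omega_1)\cdots G(\omega_m))^{1/m}=\rho_R$ for some word of length $m\le n$. For even $n$ the bound on the length cannot be lowered.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The lower bound follows from Lemma~\ref{lem:spectral}. The upper bound follows from Theorem~\ref{thm:main}, \eqref{eq:weak}, and the Ando--Shih theorem applied to multiples of $F$.

For optimality we construct at most $n$ triples as in Lemma~\ref{lem:peak} such that
\[
\sum_jy_jy_j^H=\sum_ju_ju_j^H\succ0,\qquad|u_j^Hy_l|=k^{-1/2}\quad\text{for all }j,l.
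\]
Then $\rank LC=k$ and $\rho_R=1$, while words of length $N$ in $\Sigma_\infty$ have norm at most $k^{-(N-1)/2}$. Letting $t\to\infty$ and then $N\to\infty$ gives $\limsup_t\hat\rho\le k^{-1/2}$, as required.

If $n\ge2k$, take the triples $(j,e_j,f_j)$ and their conjugates, where $f_1,\dots,f_k$ are the columns of the unitary Fourier matrix. If $4$ divides $k$, let $\Phi$ be the unitary Fourier matrix of order $k/4$ and put
\[
W_1=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}\otimes\Phi,\qquad
W_2=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\otimes\Phi,\qquad
W=\begin{bmatrix}W_1&W_2\\ \overline{W_2}&\overline{W_1}\end{bmatrix}.
\]
The matrix $W$ is unitary, and all its entries have modulus $k^{-1/2}$. Let $U_1$ have columns $(e_{2j-1}+ie_{2j})/\sqrt2$, so that $U=[U_1\ \overline{U_1}]$ is unitary. Take the $u_j$ and $y_j$ to be the columns of $U$ and $UW$, at the frequencies $1,\dots,k/2,-1,\dots,-k/2$. The block form of $W$ makes these triples invariant under conjugation.

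(b) The right side is at most $\hat\rho\le\rho_R$. Suppose $\gamma=\rho_R>0$ and apply Proposition~\ref{prop:real}. If $m=1$, then $G(0)X=\pm\gamma X$. If $m=2$, then $v=(1,i)^T/\sqrt2$ satisfies $Sv=i\omega v$ for some real $\omega$, and $x=Xv\ne0$. When $W$ is a rotation, $Wv=cv$ with $|c|=1$, so $cG(\omega)x=\gamma x$. When $W$ is a reflection, $Wv=c\bar v$ with $|c|=1$, so $cG(\omega)\bar x=\gamma x$. Combining this with its conjugate gives $G(-\omega)G(\omega)\bar x=\gamma^2\bar x$.

(c) Only the direct implication needs proof. Since $\rho_R\ge r(G(0))>0$, we may scale so that $\hat\rho=\rho_R=1$. We use induction on $n$. If $A$ and $B$ share a nontrivial real invariant subspace, put them in block triangular form. One diagonal pair has $\hat\rho=1$, and it has $\rho_R\le1$ by Lemma~\ref{lem:spectral} and Theorem~\ref{thm:main}. The induction hypothesis for that pair supplies the word.

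Assume that there is no such subspace. Normalize solutions of $\mathcal L_\gamma(P,Q)\prec0$ by $\tr(P+Q)=1$ and let $\gamma\downarrow1$. A limit point satisfies $P,Q\succeq0$ and $\mathcal L=\mathcal L_1(P,Q)\preceq0$. If $Px=0$, evaluating $\mathcal L$ at $(x,0)$ gives $Qx=0$ and $(x,0)\in\ker\mathcal L$, so $PAx=0$. If $Qz=0$, then $(0,z)\in\ker\mathcal L$, so $PBz=0$. Thus $\ker P$ is a proper subspace invariant under $A$ and $B$, and $P\succ0$. Since $B$ is invertible, also $Q\succ0$. Change coordinates so that $Q=I$.

By \eqref{eq:form}, every $G(\omega)$ is a contraction. If $x=G(\omega)z$ and $\|x\|=\|z\|$, then $(x,z)\in\ker\mathcal L$. This gives $z=Kx$ with the invertible matrix $K=B^TP$, and hence $(A+BK)x=i\omega x$. The subspaces
\[
V_\omega=G(\omega)\ker\bigl(I-G(\omega)^HG(\omega)\bigr)
\]
therefore lie in distinct eigenspaces of one matrix. They are independent, and only finitely many are nonzero. For $x\in V_\omega$ we have $\|Kx\|=\|x\|$ and $G(\omega)Kx=x$.

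Since $\hat\rho=1$, for every $N$ some word of length $N$ has norm $1$. It maps a unit vector to a unit vector $x$, and then $x,Kx,\dots,K^{N-1}x\in\bigcup_\omega V_\omega$. By compactness there is a unit vector $x$ with $K^jx\in V_{\omega_j}$ for all $j\ge0$. Call the uniquely determined sequence $(\omega_j)$ the itinerary of such a vector.

Nonzero vectors with distinct itineraries are linearly independent. Indeed, take a shortest relation among them, apply $K^j$ for a $j$ at which two itineraries differ, and keep the terms lying in one $V_\omega$. Applying $K^{-j}$ gives a shorter relation. So two of $x,Kx,\dots,K^nx$ share an itinerary, which is then periodic with a period $m\le n$. The vectors with this itinerary, together with $0$, form a nonzero subspace that $K^m$ maps isometrically onto itself. On this subspace the word given by one period of the itinerary is the inverse of $K^m$. That word has an eigenvalue of modulus $1$.

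For even $n$, take the cyclic example at the end of the proof of Theorem~\ref{thm:sharp}. The word that runs once around the cycle has eigenvalue $1=\rho_R$, while all shorter words give at most $\rho_{n-1}<1$.
\end{proof}

Part (b) extends to all real $2\times2$ pairs the evaluation carried out for one pair in \cite[Section~4]{Humpherys}. Part (c) is related to a theorem of Lagarias and Wang \cite{LW}, who proved that a finite set of matrices with an extremal ellipsoidal norm has an optimal word. Here the family is infinite, and the length is at most the dimension.

In every dimension, the word formula becomes exact if products are replaced by projected tensor products.

\begin{proposition}\label{prop:tensorwords}
Let $A$ be Hurwitz, and let $\Pi_N^0$ be the projection of Definition~\ref{def:Pi} for a single block of size $n$. Then
\[
\rho_R(A,B)=\sup_{N\ge1}\ \sup_{\omega_1,\dots,\omega_N}\bigl\|\Pi_N^0\bigl(G(\omega_1)\otimes\dots\otimes G(\omega_N)\bigr)\bigr\|^{1/N}.
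\]
\end{proposition}

\begin{proof}
The right side is at most $\rho_R$ by \eqref{eq:Piupper} and \eqref{eq:chain}. By Theorem~\ref{thm:main} and Lemma~\ref{lem:spectral}, $\rho_R=r(T)$ for some $T=(W\otimes I)\diag(G(\omega_1),\dots,G(\omega_n))$ with $\|W\|\le1$. Apply Lemma~\ref{lem:sym} and let $N\to\infty$.
\end{proof}

\section{A three-dimensional example}

The following pair needs three terms in an optimal balance, and its threshold is strictly larger than the supremum over all words.

\begin{example}\label{ex:3d}
Let
\[
A=\begin{bmatrix}-1&1&-1\\1&-2&2\\-\frac12&-1&-\frac12\end{bmatrix},\qquad
B=LC,\qquad
L=\begin{bmatrix}-1&1\\2&-1\\0&\frac12\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&0\\0&1&1\end{bmatrix}.
\]
The eigenvalues of $A$ are $-1,-1,-\frac32$. The identities \eqref{eq:pick} hold with
\[
S=\begin{bmatrix}0&0&0\\0&0&1\\0&-1&0\end{bmatrix},\qquad
P=\begin{bmatrix}2&1&0\\1&1&0\\0&0&2\end{bmatrix},\qquad
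U=\begin{bmatrix}0&1&0\\1&0&1\end{bmatrix}.
\]
The derivation of \eqref{eq:defect} used only these identities. So every $F(\omega)$ is a contraction, and it preserves the norm of $u$ exactly when $u=Ux$ with $Sx=i\omega x$. Up to scalar factors, the only such cases are
\begin{equation}\label{eq:peaks}
F(0)e_2=e_1,\qquad F(\pm1)(e_1\pm ie_2)=(1\pm i)e_2.
\end{equation}
With weights $a_0,a_+,a_-$ on these three directions, the balance equation reads
\[
\begin{bmatrix}a_0-a_+-a_-&i(a_+-a_-)\\-i(a_+-a_-)&a_++a_--a_0\end{bmatrix}=0.
\]
Its solutions are the multiples of $(2,1,1)$. As in Lemma~\ref{lem:peak}(c), we conclude that $\rho_2<1=\rho_3=\rho_R$.

By \eqref{eq:peaks}, a vector can keep its norm for at most two steps, along the directions $e_1\pm ie_2\mapsto e_2\mapsto e_1$. By compactness, the largest norm of a word of length three in $F$ is less than $1$. Hence $\hat\rho(A,B)<1=\rho_R(A,B)$.
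\end{example}

\begin{corollary}
Let $1\le k\le n$. The equality $\hat\rho=\rho_R$ holds for all real $n\times n$ pairs with $A$ Hurwitz and $\rank B=k$ if and only if $n\le2$ or $k=1$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:words}(a) and (b). For $n\ge3$ and $k\ge2$, pad the matrices $A$ and $B$ of Example~\ref{ex:3d} with $-I$ and $0$. Words in $F$, and hence in $G$, decay geometrically, so for some $N$ the largest norm of a word of length $N$ in $G$ is less than $1$. This norm and $\rho_R$ are continuous in $B$. A small perturbation of $B$ to rank $k$ therefore keeps $\hat\rho<\rho_R$.
\end{proof}

\section{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:sharp} replace the count $n^2+1$ of \cite{Humpherys} by its exact value for every dimension and rank. The two summands of $\nu(n,k)$ are the costs of balancing the real and the imaginary parts of the covariance. The radii $\rho_1\le\rho_2\le\dots\le\rho_n=\rho_R$ lead from the frequency-sweeping test for delay-independent stability \cite{CL} to Riccati stability. In even dimensions, stopping one step early gives no constant-factor approximation.

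Shalit and Shamovich \cite{SS} have a Gelfand formula for the optimal common similarity of a family, and \cite{Humpherys} identifies its value with $\rho_R$. The terms of that formula are Haagerup tensor norms, which are themselves infima over matrix factorizations. Each term in Theorem~\ref{thm:main}(iii) is the norm of one matrix obtained from $A$ and $B$ by rational operations. These matrices are large, and we make no claim that (ii) or (iii) is faster to evaluate than the linear matrix inequality.

Criterion (iii) also covers several delays, with one integral term in the functional for each. With $v=Ax+\sum_{a=1}^bB_au_a$, let $M$ be the map $(x-v,u_1,\dots,u_b)\mapsto(x+v,x,\dots,x)$. The proof of Lemma~\ref{lem:cayley} is unchanged, and Theorem~\ref{thm:gelfand} applies with $b+1$ blocks.

Two points about words remain open here. We have not determined the best constant in Theorem~\ref{thm:words}(a) when $3\le n<2k$ and $4$ does not divide $k$. We also give no bound on the length of an exact word for singular $B$ of rank at least two.

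\section*{Disclosure of AI assistance}

This paper was prepared by an AI assistant. Its proofs have not been formally verified.

\end{document}
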